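\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\ep}{\epsilon}
\title{\bf Perpetual firing of an excitable FitzHugh--Nagumo--McKean fibre
with slow recovery and low threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The FitzHugh--Nagumo equations with McKean's piecewise linear kinetics are
studied on a homogeneous fibre with sealed ends, in a regime where every
space-clamped solution fires at most once and returns to rest. We prove that
the fibre can nevertheless fire for ever. The recovery rate $b$ is small, the
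threshold $a$ is at most a constant times $b^2|\log b|^{-5}$, and the decay
rate of the recovery variable is at most $ab/2$. Then every fibre longer than a
constant times $|\log b|^{-1/2}$ carries a solution, started by a single shock,
with infinitely many spikes of full size. For a range of lengths of order
$|\log b|^{-1/2}$, this holds for all solutions issuing from an open set of
data. The results also cover sufficiently steep smooth approximations of the
step.
\end{abstract}

\noindent Keywords: {\em Parabolic systems. Excitable media. Self-sustained
oscillations. Total positivity.}

\section{Introduction}

Conduction along a nerve fibre is commonly described by the FitzHugh--Nagumo
system \cite{F,NAY}
\begin{equation}\label{fhn}
u_t=u_{xx}+f(u)-v,\qquad v_t=bu-\beta v,
\end{equation}
in which $u$ is the voltage and $v$ the recovery variable. The kinetics $f$ is
either a cubic or McKean's piecewise linear function \cite{M}
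\begin{equation}\label{mck}
f(u)=-u+\mathbf 1_{\{u>a\}}\qquad(0<a<1).
\end{equation}
We consider the {\em excitable} case, in which every solution independent of
$x$ returns to rest, possibly after one spike.

For \eqref{mck}, pulses and wave trains were computed by Rinzel and Keller
\cite{RK}. De Angelis and Renno \cite{DR} solved the initial value problem
explicitly with the step replaced by a constant. They found that periodic data
can produce damped waves, and for the nonlinear problem they gave bounds valid
for all times. These bounds do not decide whether activity ends once the
threshold is actually crossed.

On a ring it need not end, because a pulse can circulate. On an interval with
sealed ends there is no circuit, and pulses are expected to disappear when they
meet each other or reach an end. This raises a basic question: {\em must a
homogeneous excitable fibre with sealed ends return to rest?}

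Decay criteria for \eqref{fhn} were given by Rauch and Smoller \cite{RS}.
Uniformly parabolic systems follow their kinetics when the domain is small
relative to the Lipschitz constant of the reaction \cite{CHS}. In the other
direction, Smale \cite{S} and Alexander \cite{A} constructed pairs of quiescent
cells that oscillate when coupled by diffusion. For excitable cables, unstable
periodic ``one-dimensional spirals'' have been studied, largely numerically, in
connection with reflected pulses \cite{ER,CL}. Self-organized pacemakers have
been reported in models with a diffusing inhibitor \cite{KOH} and in oscillatory
media \cite{SIM}. We know of no earlier proof of sustained activity for
\eqref{fhn} on a sealed fibre whose kinetics has a globally attracting rest
state.

We show that for \eqref{mck}, with slow recovery and a sufficiently low
threshold, the answer to the question is no. Every Fourier mode of the
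linearization at rest is damped, so the mechanism is nonlinear. It combines two
effects.
\begin{itemize}
\item The fundamental solution of \cite{DR} has a slowly decaying tail, in which
short waves outlive the mean. If different points switch with relative delays of
size $\tau$, this tail leaves a voltage inhomogeneity of size about $b\tau$.
\item A front entering a region that lies at a small depth $h$ below threshold
has speed about $h^{-1/2}$. An inhomogeneity of size $h$ therefore causes delays
of size about $\sqrt h$ at the next switch.
\end{itemize}
Together these give roughly $h\mapsto b\sqrt h$. The inhomogeneity settles at a
level of order $b^2$, up to logarithms, and it triggers a new spike whenever it
exceeds the threshold. The work lies in controlling this process for all time,
since the fibre retains a memory of every past switch.

\section{Statement of the problem and results}

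Let $\cP_L$ denote the problem
\begin{equation}\label{P}
\left\{\begin{array}{ll}
u_t-u_{xx}+u+v=\chi,\qquad v_t+\beta v-bu=0, & 0<x<L,\ t>0,\\[1mm]
u_x(0,t)=u_x(L,t)=0,\qquad (u,v)|_{t=0}=(u_0,v_0), &
\end{array}\right.
\end{equation}
with continuous data, together with the switching law
\begin{equation}\label{switch}
0\le\chi\le1,\qquad \chi=0\ \text{ where } u<a-\delta,\qquad
\chi=1\ \text{ where } u>a+\delta .
\end{equation}
A {\em solution} is a continuous mild solution of \eqref{P} for all $t\ge0$,
with a measurable source $\chi$ that obeys \eqref{switch} almost everywhere. For
$\delta=0$ this includes McKean's model, with any convention at $u=a$. For
$\delta>0$ it also includes $\chi=\varphi(u)$ for every {\em Lipschitz switch},
that is, every Lipschitz function $\varphi:\mathbb R\to[0,1]$ equal to the step
for $|u-a|>\delta$. Such a $\varphi$ may be smooth. Throughout we assume
\begin{equation}\label{par}
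0<a<1,\qquad 0<b\le\tfrac18,\qquad 0\le\beta\le\tfrac12ab,\qquad
0\le\delta\le\min\{\tfrac12a,\,b^5\}.
\end{equation}
The case $\beta=\delta=0$ is that of \cite{M,RK}.

By reflection, $\cP_L$ is the initial value problem on the line for even,
$2L$-periodic functions. Thus $u=u^0+K\star\chi$, where $u^0$ is the solution
with $\chi=0$, the convolution is in space and time, and \cite{DR}
\[
K(x,t)=g(x,t)-\int_0^te^{-\beta(t-y)}\sqrt{\frac{by}{t-y}}\,
J_1\bigl(2\sqrt{by(t-y)}\bigr)\,g(x,y)\,dy,\qquad
g=\frac{e^{-t-x^2/4t}}{\sqrt{4\pi t}} .
\]
For a Lipschitz switch the solution exists and is unique. Solutions also exist
for the step itself. Indeed, $|J_1(z)|\le z/2$ bounds the integral above by
$\frac23bt^2e^tg(x,t)$, so $K>0$ for $0<t\le1$. Starting from $u^0$, the
iteration $u\mapsto u^0+K\star\mathbf 1_{\{u>a\}}$ therefore increases to a
solution on $[0,1]$, and it can be repeated on each unit interval. Uniqueness
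will not be needed.

The first statement says that the medium is excitable.

\begin{theorem}\label{T1}
Assume \eqref{par}. For every solution independent of $x$, the set
$\{t:u(t)\ge a-\delta\}$ is a bounded interval or is empty, and
$(u,v)\to(0,0)$ as $t\to\infty$.
\end{theorem}

In particular, if $a+\delta<\frac12$, the uniform shock $(u_0,v_0)=(\frac12,0)$
produces exactly one spike. The main result is that a slightly non-uniform shock
can produce infinitely many.

\begin{theorem}\label{T2}
There are absolute constants $\ell_0,c_0>0$ with the following property. Given
$\ell_1\in(0,\ell_0)$ and $\omega\in(0,\frac12)$, there is $b_0>0$ such that,
whenever \eqref{par} holds and
\begin{equation}\label{regime}
b\le b_0,\qquad \ell_1\le L\,|\log b|^{1/2}\le\ell_0,\qquad a\le c_0\,b^2L^{10},
\end{equation}
there is an open set $\mathcal O\subset C([0,L])^2$ for which:
\begin{enumerate}
\item[(i)] $\mathcal O$ contains a datum $(u_0,0)$ with $|u_0-\frac12|\le b$;
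\item[(ii)] for every solution of $\cP_L$ with data in $\mathcal O$ there are
times $T_0<T_1<\cdots$ such that, for all $j\ge0$,
\[
\max_{0\le x\le L}\bigl|u(x,T_j)-(-1)^j\bigr|\le\omega,\qquad
\Bigl|\frac{b\,(T_{j+1}-T_j)}{2|\log b|}-1\Bigr|\le\omega .
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{T3}
There are absolute constants $b_1,c_1,\ell_*>0$ with the following property.
Assume \eqref{par}, $b\le b_1$ and $a\le c_1b^2|\log b|^{-5}$. Let
$\chi=\varphi(u)$, where $\varphi$ is the step or a Lipschitz switch. Then for
every $L\ge\ell_*|\log b|^{-1/2}$ the problem $\cP_L$ has a solution with
$v_0=0$, $|u_0-\frac12|\le b$ and
\[
\limsup_{t\to\infty}\ \min_xu\ge\tfrac34,\qquad
\liminf_{t\to\infty}\ \max_xu\le-\tfrac34 .
\]
The same holds on the whole line, with periodic data.
\end{theorem}

Section 3 studies the recursion that governs successive switches in the limit
$b\to0$. Section 4 describes one switch of the true equation, and Section 5
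proves the theorems.

\section{The pacemaker profile and its stability}

Functions in this section are defined on $[0,\pi]$, and $w_m$ is the coefficient
of $\cos mx$ in $w$. Let $X$ be the space of $C^1$ functions with zero mean, with
norm $\|w\|_X=\max\{\|w\|_\infty,\|w'\|_\infty\}$. The norm
$\|w\|_{H^2}=(\sum m^4|w_m|^2)^{1/2}$ dominates a multiple of it. Let $\cG$
multiply $\cos mx$ by $m^{-2}$ for $m\ge1$ and annihilate constants. On
derivatives, which we expand in sine series, $\cG$ multiplies $\sin mx$ by
$m^{-2}$; there it is the Dirichlet Green operator. With this convention $\cG$
commutes with $d/dx$. Put
\[
\cT[w](x)=\int_0^x\bigl(\max w-w(y)\bigr)^{1/2}dy .
\]
The limit recursion is
\begin{equation}\label{rec}
w_{j+1}=-e^{-\sigma\cG}\bigl(w_j+\cG^2\cT[w_j]\bigr),
\end{equation}
where $j$ counts the switches. The function $w_j$ is the rescaled inhomogeneity
just before the $j$-th switch, and its coefficients are written $w_{j,m}$. The
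value $\cT[w_j](x)$ is the time at which the front reaches $x$, and $\sigma$
measures the time between switches.

\begin{lemma}\label{profile}
For $0\le\sigma\le\frac12$, \eqref{rec} has a fixed point $w_*\in X$. The
functions $p_\sigma=-w_*'$ and $q_\sigma=(w_*(0)-w_*)^{1/2}$ satisfy, with
absolute constants,
\[
p_\sigma\asymp\sin x,\qquad q_\sigma\asymp x,\qquad q_\sigma'\asymp\pi-x,\qquad
m_*:=w_*(0)\asymp1 .
\]
Moreover $p_\sigma/p_0\to1$ uniformly on $(0,\pi)$ as $\sigma\to0$.
\end{lemma}

\begin{proof}
For decreasing $w$, the fixed point equation is equivalent to the following
equation for $p=-w'$:
\[
p(x)=\int_0^\pi N_\sigma(x,y)\Bigl(\int_0^yp\Bigr)^{1/2}dy,\qquad
N_\sigma(x,y)=\frac2\pi\sum_{m\ge1}
\frac{\sin mx\,\sin my}{m^4\,(1+e^{\sigma/m^2})} .
\]
We have $|\sin mx|\le m\sin x$ and
$(1+e^{1/2})^{-1}>0.37>\frac12\sum_{m\ge2}m^{-2}$. Hence
$N_\sigma\asymp\sin x\sin y$. Likewise
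$|N_\sigma-N_0|\le C\sigma\sin x\sin y$.

The continuous functions comparable to $\sin x$ form a complete metric space
under Thompson's distance $\sup|\log(p/\tilde p)|$ \cite{Th}. The right side of
the equation maps this space into itself, preserves order, and is homogeneous of
degree $\frac12$. It is therefore a contraction with constant $\frac12$. It moves
$\sin x$ by a bounded distance, and it differs from the map for $\sigma=0$ by a
distance $O(\sigma)$. This proves the assertions on $p_\sigma$. The others follow
from $q_\sigma^2=\int_0^xp_\sigma$, $q_\sigma'=p_\sigma/2q_\sigma$ and
$m_*=\frac1\pi\int_0^\pi q_\sigma^2$.
\end{proof}

Write $q=q_\sigma$ and $\tau_*=\cT[w_*]$. Define a bounded operator
$\cL:X\to C([0,\pi])$ by
\[
\cL e(x)=\int_0^x\frac{e(0)-e(y)}{2q(y)}\,dy .
\]

\begin{lemma}\label{lin}
There are absolute constants $C_1,C$ such that the following holds for small
$\ep$. Let $w=w_*+e$ with $\|e\|_X\le\ep$, and put $D=\max w-w$, $x_1=C_1\ep$.
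Then $D\le C\ep^2$ on $[0,2x_1]$, $D\ge q^2/2$ on $[x_1,\pi]$, and
\[
\|\cT[w]-\tau_*-\cL e\|_\infty\le C\ep^2|\log\ep| .
\]
\end{lemma}

\begin{proof}
We have $D=q^2+E+\Delta$, where $E=e(0)-e$ satisfies $|E|\le\ep x$, and
$\Delta=\max(-q^2-E)\in[0,C\ep^2]$. Choose $C_1$ so that $|E|\le q^2/2$ for
$x\ge x_1$. The two bounds on $D$ follow. On $[0,x_1]$ the functions $\sqrt D$,
$q$ and $E/2q$ are $O(\ep)$. On $[x_1,\pi]$ we have
$|\sqrt D-q|\le|E+\Delta|/q\le C\ep$, so
\[
\sqrt D-q-\frac E{2q}=\frac{\Delta-(\sqrt D-q)^2}{2q}=O(\ep^2/x).
\]
Integration gives the last estimate.
\end{proof}

An operator that multiplies $\cos mx$ by $\gamma_m$, with $\gamma_0=0$, maps $L^2$
to $X$ with norm at most $C(\sum m^2|\gamma_m|^2)^{1/2}$. It is compact when this
sum is finite. For $\sigma>0$,
\begin{equation}\label{sum}
\Bigl(\sum_{m\ge1}m^{-6}e^{-n\sigma/m^2}\Bigr)^{1/2}\le C_\sigma\,n^{-5/4}
\qquad(n\ge1).
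\end{equation}
So the operators $A_n=\cG^2e^{-n\sigma\cG}:L^2\to X$ have summable norms, and the
fixed point equation can be written
\begin{equation}\label{series}
w_*=\sum_{n\ge1}(-1)^nA_n\tau_* .
\end{equation}

The next proof uses a classical fact. A kernel is {\em totally nonnegative} if
all its minors, taken at increasing points, are nonnegative. This property is
preserved by composition, and the nonzero eigenvalues of a continuous totally
nonnegative kernel on a compact interval are real and positive \cite{GK,P}.

\begin{lemma}\label{spec}
There is $\sigma_0\in(0,\frac12]$ such that, for $0<\sigma\le\sigma_0$ and all
complex $z$ with $|z|\le1$, the operator $I-\sum_{n\ge1}(-z)^nA_n\cL$ is
invertible on the complexification of $X$.
\end{lemma}

\begin{proof}
The operator is the identity minus a compact operator, so it suffices to prove
injectivity. Let $e\ne0$ lie in its kernel. Then $z\ne0$. Put $\zeta=1/z$ and
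$p=-e'$. Summing the geometric series in each mode and differentiating, we get
\begin{equation}\label{eig}
(1+\zeta e^{\sigma\cG})\,p=\cG^2h,\qquad
h=\cH_\sigma p:=\frac1{2q_\sigma}\int_0^xp,\qquad|\zeta|\ge1 .
\end{equation}
Since $|1+\zeta e^{\sigma/m^2}|\ge\sigma/m^2$ and $h$ is bounded, we have
$\cG^{-1}p\in L^2$, that is, $p\in H^2\cap H^1_0$. Normalize
$\|\cG^{-1}p\|_2=1$ and put $Q=\int_0^\pi h\bar p$. By Parseval's identity,
\eqref{eig} gives
\[
1+\zeta\nu=Q,\qquad
\nu=\langle e^{\sigma\cG}\cG^{-1}p,\cG^{-1}p\rangle>1 .
\]
Hence $|Q-1|>1$, or $|Q|^2>2\operatorname{Re}Q$. On the other hand $p=(2qh)'$,
and integration by parts gives
\[
\operatorname{Re}Q=\int_0^\pi q'|h|^2+q(\pi)|h(\pi)|^2 .
\]
By the Cauchy--Schwarz inequality,
$|Q|^2\le\operatorname{Re}Q\int_0^\pi|p|^2/q'$. Therefore
\begin{equation}\label{nonzero}
2<\int_0^\pi\frac{|p|^2}{q'}\le C\|p\|_{C^1}^2 ,
\end{equation}
where we used $p(\pi)=0$ and $q'\asymp\pi-x$.

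Suppose this happens along a sequence $\sigma\to0$. The functions $p$ are bounded
in $H^2$, so $Q$ and $\zeta$ are bounded. A subsequence of the $p$ converges in
$C^1$, and the limit is nonzero by \eqref{nonzero}. In the limit,
\[
\cM p=(1+\zeta)\,p,\qquad\cM=\cG^2\cH_0,\qquad|\zeta|\ge1,\qquad|p|\le Cp_0 .
\]
The operator $\cM$ is injective, so $1+\zeta\ne0$. If $G$ is the Dirichlet Green
function, the kernel of $\cM$ is
\[
\int_0^\pi\!\!\int_0^\pi G(x,r)\,G(r,s)\,\frac{\mathbf 1_{\{y\le s\}}}{2q_0(s)}
\,dr\,ds .
\]
It is continuous because $G(r,s)\le s$. It is totally nonnegative because $G$ and
$\mathbf 1_{\{y\le s\}}$ are. Thus $1+\zeta>0$. Finally, $\cM$ preserves order and
$\cM p_0=\frac12\cG^2q_0=p_0$. This gives $|\cM^np|\le Cp_0$ for all $n$, so
$1+\zeta\le1$. We conclude that $-1<\zeta\le0$, a contradiction.
\end{proof}

The high modes of \eqref{rec} are damped arbitrarily slowly, so there is no
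spectral gap. In its place we use the theorem of Bochner and Phillips \cite{BP}:
if an absolutely convergent Fourier series with coefficients in a unital Banach
algebra is invertible at each point of the circle, then its inverse also has an
absolutely convergent Fourier series.

\begin{lemma}\label{stab}
Let $0<\sigma\le\sigma_0$. For each sufficiently small $\ep>0$ there is $\eta>0$
with the following property. Suppose that $\|w_0-w_*\|_{H^2}\le\eta$ and that,
for $0\le j\le J$ and $m\ge1$,
\begin{gather}
w_{j+1,m}=-\theta_{j,m}\,(w_{j,m}+\kappa_m\tau_{j,m}),\label{prec}\\
|m^4\kappa_m-1|\le\eta,\qquad
\frac{\sigma-\eta}{m^2}\le-\log\theta_{j,m}\le\frac\sigma{m^2}+\eta,
\label{coef}\\
\|w_j-w_*\|_X\le\ep,\qquad\|\tau_j-\cT[w_j]\|_2\le\ep^{3/2},\label{tube}
\end{gather}
where all the $w_j$ have zero mean. Then $\|w_{J+1}-w_*\|_X\le\ep$. The number
$\eta$ does not depend on $J$.
\end{lemma}

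\begin{proof}
By Lemma \ref{spec}, the inverse of $I-\sum(-z)^nA_n\cL$ is continuous on the
closed disc and holomorphic inside. By \cite{BP} it equals $\sum_{n\ge0}R_nz^n$
with $R:=\sum\|R_n\|<\infty$.

For $j<0$ put $\tau_j=\tau_*$ and $\theta_{j,m}=e^{-\sigma/m^2}$. Iterating
\eqref{prec} and using \eqref{series}, we obtain for $0\le j\le J+1$
\[
w_j=(-1)^j\Pi_j(w_0-w_*)+\sum_{n\ge1}(-1)^nA_{j,n}\tau_{j-n}.
\]
The multipliers of $\Pi_j$ lie in $[0,1]$, so the first term is $O(\eta)$ in $X$.
The multipliers of $A_{j,n}$ are $\kappa_m\theta_{j-1,m}\cdots\theta_{j-n,m}$,
with $m^{-4}$ in place of $\kappa_m$ when $n>j$. For small $\eta$ they are bounded
by $2m^{-4}e^{-n\sigma/2m^2}$. For fixed $m,n$ they tend to those of $A_n$ as
$\eta\to0$, uniformly in $j$. By \eqref{sum} and dominated convergence,
$\sum_n\|A_{j,n}-A_n\|\to0$ uniformly in $j$.

Put $e_j=w_j-w_*$. Lemma \ref{lin} and \eqref{tube} now give
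\[
e_j-\sum_{n=1}^j(-1)^nA_n\cL e_{j-n}=r_j,\qquad
\|r_j\|_X\le C_\sigma\ep^{3/2}+o(1)\quad(\eta\to0),
\]
uniformly for $0\le j\le J+1$. Hence $e_{J+1}=\sum_{n=0}^{J+1}R_nr_{J+1-n}$ has
norm at most $R\,(C_\sigma\ep^{3/2}+o(1))$. Choose first $\ep$ and then $\eta$.
\end{proof}

\section{Travelling fronts and estimates for one switch}

Set
\[
\ell_0=\pi\sqrt{\sigma_0/2},\qquad
c_0=\tfrac12\pi^{-10}\inf_{0\le\sigma\le1/2}m_*,\qquad k=(L/\pi)^2 .
\]
If Theorem \ref{T2} were false, it would fail along a sequence of admissible
parameters for which
\begin{equation}\label{seq}
b\to0,\qquad 2k\,|\log b|\to\sigma\in(0,\sigma_0].
\end{equation}
So it suffices to prove its conclusion for all late terms of such a sequence. Fix
the sequence, the profile $w_*$ for this $\sigma$, a small $\ep\le m_*/8$, and
the number $\eta$ of Lemma \ref{stab}. The symbols $O$ and $o$ refer to
\eqref{seq}. They are uniform with respect to the solution and to the number of
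the switch.

Measure $x$ in units of $\sqrt k$, and both $t$ and $u$ in units of $k$. Put
\[
B=bk^2,\qquad\tilde\beta=k\beta,\qquad\alpha=a/k,\qquad d=\delta/k .
\]
Then $\cP_L$ becomes the following problem for even, $2\pi$-periodic functions:
\begin{equation}\label{scaled}
u_t=u_{xx}-ku-v+\chi,\qquad v_t=Bu-\tilde\beta v,
\end{equation}
with $(\alpha,d)$ in place of $(a,\delta)$ in \eqref{switch}. The assumptions give
\begin{equation}\label{sizes}
k\asymp|\log B|^{-1},\qquad 0<\alpha\le\tfrac12m_*B^2,\qquad
\tilde\beta\le\tfrac12\alpha B,\qquad d=o(B^4).
\end{equation}

For $m\ge0$ let $\rho_m$ be the smaller root of $\rho\,(m^2+k-\tilde\beta-\rho)=B$,
and put
\[
\lambda_m=\tilde\beta+\rho_m,\qquad\Lambda_m=m^2+k-\rho_m,\qquad
\kappa_m=\frac{\rho_m}{B(\Lambda_m-\lambda_m)} .
\]
Split each cosine coefficient of $u$ into a slow and a fast part:
\[
S_m=-\frac{\rho_mu_m+v_m}{\Lambda_m-\lambda_m},\qquad F_m=u_m-S_m .
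\]
Direct substitution in \eqref{scaled} gives
\begin{equation}\label{modes}
\dot S_m=-\lambda_mS_m-B\kappa_m\chi_m,\qquad
\dot F_m=-\Lambda_mF_m+(1+B\kappa_m)\chi_m .
\end{equation}
Since $B/(m^2+k)^2\le b$, we have, uniformly in $m\ge0$,
\begin{equation}\label{rates}
\rho_m\sim\frac B{m^2+k},\qquad\Lambda_m\sim m^2+k,\qquad
\kappa_m\sim\frac1{(m^2+k)^2} .
\end{equation}
In particular $\lambda_0\sim B/k$, whereas $\lambda_m\le2B$ for $m\ge1$.

The next lemma says that when the solution first touches the threshold, a front
starts near $x=0$ and reaches $x$ at a time close to $B\,\cT[w](x)$. As is usual
for equations with a step (see e.g.\ \cite{Te}), we compare with the response to
a prescribed front. Put $\Theta=2\max\tau_*+2$.

\begin{lemma}\label{front}
Let $(u,v,\chi)$ solve \eqref{scaled} for $t\ge0$, with a threshold $\alpha'$
satisfying $|\alpha'|\le\frac12m_*B^2$. Let $u^0$ be the voltage for the same data
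and $\chi=0$. Suppose that
\[
u^0=-Me^{-\lambda_0t}+B^2\sum_{m\ge1}e^{-\lambda_mt}w_m\cos mx+O(B^5)
\qquad(t\ge0),
\]
where $\|w-w_*\|_X\le\ep$ and $\max u^0(\cdot,0)=\alpha'-d$. Then there is an
absolute constant $C_2$ such that, for small $b$ and $0\le x\le\pi$,
\[
\begin{array}{lll}
u<\alpha'-d&\text{if}&0\le t\le B\,(\cT[w](x)-C_2\ep^2),\\[1mm]
u>\alpha'+d&\text{if}&B\,(\cT[w](x)+C_2\ep^2)\le t\le B^{-1/4}.
\end{array}
\]
\end{lemma}

\begin{proof}
Extend $D=\max w-w$ evenly and periodically. It is Lipschitz, uniformly in $w$,
and by Lemma \ref{lin} it has a zero $x_0\in[0,x_1]$. The touching condition gives
$M=B^2\max w-\alpha'+o(B^4)$. Hence $\frac14m_*\le M/B^2\le2m_*$. Also
$\sum|w_m|\le C$, so $u^0=O(B^2)$ for all $t\ge0$.

Let $Z$ solve $Z_t-Z_{xx}+kZ=\chi$ with $Z(\cdot,0)=0$. Then
$0\le Z\le\min\{t,1/k\}$. The function $z=u-u^0$ solves the same equation with the
additional source $-B\int_0^te^{-\tilde\beta(t-s)}z\,ds$. Thus
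$|z-Z|\le Bt^2\sup_{s\le t}\|z(s)\|_\infty$, which yields
\begin{equation}\label{zZ}
|u-u^0-Z|\le2Bt^2\min\{t,1/k\}\qquad(t\le B^{-1/4}).
\end{equation}
Expanding $u^0$ in $t$, we obtain for $0\le t\le\Theta B$
\begin{equation}\label{window}
u-\alpha'=Z-B^2D+\lambda_0Mt+O(B^4),\qquad\lambda_0M\asymp B^3/k .
\end{equation}

{\em Step 1: ignition.} For $\ep^2B\le t\le\Theta B$ we have
$\lambda_0Mt/B^4\to\infty$, since $k\to0$. For $|x-x_0|\le B^2$ we have
$B^2D=O(B^4)$. So by \eqref{window}, $\chi=1$ at these points and times.
Integrating the heat kernel over them, with time lags between $\ep^2B/2$ and
$\ep^2B$, we find $Z\ge c_\ep B^{5/2}$ on
\[
\Sigma=\{|x-x_0|\le B^{2/3},\ 2\ep^2B\le t\le\Theta B\}.
\]
On $\Sigma$ we have $B^2D=O(B^{8/3})$. Hence $u>\alpha'+d$ on $\Sigma$.

{\em Step 2: the response to a prescribed front.} Let $Y_r$ be a centred normal
variable of variance $2r$. The heat kernel formula reads
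\begin{equation}\label{heat}
Z(x,t)=B^2\int_0^{t/B^2}e^{-kB^2r}\,\mathbb E\,\chi(x+BY_r,\,t-B^2r)\,dr .
\end{equation}
For a function $\phi$ on the line put
\[
I[\phi](x)=\int_0^\infty e^{-kB^2r}\,
\mathbb P\bigl[\phi(x+BY_r)<\phi(x)-Br\bigr]\,dr .
\]
Suppose that $\phi$ has a fixed Lipschitz bound, and that $\phi'$ has a fixed
modulus of continuity on $(x-B^{2/3},x+B^{2/3})$. The integrand is at most
$\mathbb P[C|Y_r|>r]$, which is integrable. Dominated convergence then gives,
uniformly in such $\phi$ and $x$,
\begin{equation}\label{eik}
I[\phi](x)=\int_0^\infty\mathbb P[\phi'(x)Y_r<-r]\,dr+o(1)=\phi'(x)^2+o(1).
\end{equation}
For the last equality write $Y_r=\sqrt{2r}\,N$, with $N$ standard normal. The
event requires $\phi'N<0$ and $r<2\phi'^2N^2$.

{\em Step 3: the front is not late.} Take
\[
\phi_+(x)=2\ep^2+\Bigl|\int_{x_0}^x(\sqrt D+\ep^2)\Bigr|\qquad(x\in\mathbb R).
\]
We claim that $u>\alpha'+d$ on the compact set $\{B\phi_+(x)\le t\le\Theta B\}$.
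Otherwise let $(x,t)$ be a point of this set where the inequality fails, with $t$
least. By Step 1, $|x-x_0|>B^{2/3}$. At all earlier points of the set $\chi=1$.
So \eqref{heat} and \eqref{eik} give
\[
Z(x,t)\ge B^2I[\phi_+](x)\ge B^2\bigl(D(x)+\ep^4-o(1)\bigr).
\]
By \eqref{window}, $u(x,t)>\alpha'+d$, a contradiction.

{\em Step 4: the front is not early.} Fix a continuous
$\xi:[0,\pi]\to[0,1]$ that vanishes on $[0,x_1]\cup\{\pi\}$ and equals $1$ on
$[2x_1,\pi-\ep^2]$. Put
\[
\phi_-(x)=-\ep^2+\int_0^x\xi\,(\sqrt D-\ep^2)\qquad(0\le x\le\pi).
\]
Its even periodic extension is $C^1$. At points of $[0,\pi]$ where $\phi_-\ge0$ we
have $x\ge x_1$. There $\sqrt D\ge\ep^2$ by Lemma \ref{lin}, and so
$(\phi_-')^2\le D-\ep^4$. We claim that $u<\alpha'-d$ on
$\{0\le t\le B\phi_-(x)\}$. At an earliest point of failure, \eqref{heat} and
\eqref{eik} give
\[
Z(x,t)\le B^2I[\phi_-](x)\le B^2\bigl(D(x)-\ep^4+o(1)\bigr).
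\]
Since $\lambda_0Mt=o(B^2)$, this contradicts \eqref{window}.

By Lemma \ref{lin}, both $\phi_\pm$ are within $C_2\ep^2$ of $\cT[w]$ on
$[0,\pi]$. For small $\ep$ they are also less than $\Theta/2$ there. The lemma is
thus proved for $t\le\Theta B$.

{\em Step 5: the fibre stays excited.} Let $\Theta B\le t\le B^{-1/4}$, and suppose
that $\chi=1$ on $[\Theta B/2,t)$. Then
$Z\ge(1-e^{-kt/2})/k\ge\frac13\min\{t,1/k\}$. By \eqref{zZ},
\[
u\ge\tfrac14\min\{t,1/k\}-O(B^2)>\alpha'+d .
\]
So there is no first time of failure in this interval.
\end{proof}

\section{Repetitive firing for all times}

\begin{proof}[Proof of Theorem \ref{T2}]
We keep the setting of Section 4.

{\em Symmetry.} Let $(u_e,v_e)$ be the constant solution of \eqref{scaled} with
source $1$. Then $u_e=\tilde\beta/(B+k\tilde\beta)\in[0,\alpha/2]$. Put
\[
(u^{(j)},v^{(j)},\chi^{(j)},\alpha_j)=
\begin{cases}(u,\ v,\ \chi,\ \alpha),&j\text{ even},\\
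(u_e-u,\ v_e-v,\ 1-\chi,\ u_e-\alpha),&j\text{ odd}.\end{cases}
\]
Each of these solves \eqref{scaled} and obeys the switching law with threshold
$\alpha_j$, where $|\alpha_j|\le\frac12m_*B^2$. Downward switches of $u$ become
upward switches of $u^{(1)}$. The coefficients $S_m,F_m$ with $m\ge1$ change sign
on passing from $j$ to $j+1$, while
\begin{equation}\label{flip}
S_0^{(j+1)}=-\frac{B\kappa_0}{\lambda_0}-S_0^{(j)},\qquad
\frac{B\kappa_0}{\lambda_0}\sim\frac1k .
\end{equation}

{\em The data.} The function
\[
\psi=\sum_{m\ge1}\frac{\tau_{*,m}}{1+e^{-\sigma/m^2}}\,\cos mx
\]
is continuous, because $\tau_*\in C^1$. In the scaled variables let
\[
\mathcal O=\Bigl\{\ \Bigl\|u(\cdot,0)-\frac1{2k}+B\psi\Bigr\|_\infty<B^2,\quad
\|v(\cdot,0)\|_\infty<B^3\ \Bigr\}.
\]
In the original units the centre of $\mathcal O$ is $(\frac12-bk^3\psi,0)$, which
gives (i). Consider any solution with data in $\mathcal O$.

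By \eqref{modes}, $|F_m(t)|\le|F_m(0)|+C/\Lambda_m$ for either parity of $j$. So
the $\ell^2$ norm of $(F_m)$ is $O(1/k)$ at all times. Consequently, after a
period of length at least $\frac12B^{-1/4}$ with zero source,
\begin{equation}\label{fast}
\sum_{m\ge0}|F_m|\le\frac Ck\exp\bigl(-\tfrac14kB^{-1/4}\bigr)=O(B^5).
\end{equation}

{\em The induction.} We construct times $0=t_0<t_1<\cdots$ and functions
$w_j,\tau_j$ that satisfy the hypotheses of Lemma \ref{stab}, with
$\theta_{j,m}=e^{-\lambda_m(t_{j+1}-t_j)}$. They will also have the following
property.

\smallskip
$(\mathrm H_j)$\quad If $u^{(j+1)}$ is continued from time $t_j+B^{-1/4}$ with
zero source, then at time $t_j+s$, for $s\ge B^{-1/4}$, it equals
\begin{equation}\label{wait}
-M_je^{-\lambda_0s}+B^2W_j(s)+O(B^5),
\end{equation}
where $kM_j=1+o(1)$ and
\[
W_j(s)=-\sum_{m\ge1}e^{-\lambda_ms}(w_{j,m}+\kappa_m\tau_{j,m})\cos mx .
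\]
The first two terms of \eqref{wait} are exactly the slow part.

\smallskip
{\em The case $j=0$.} As long as $t\le B^{-1/4}$ and $\frac14\le ku\le2$, we have
$\chi=1$ and $|v|\le\frac12$. Then $\frac12\le u_t-u_{xx}+ku\le\frac32$, and the
maximum principle keeps $ku$ strictly between $\frac14$ and $2$. Hence $\chi=1$
on $[0,B^{-1/4}]$.

Put $\tau_0=\tau_*$, and define $w_0$ by
$w_{0,m}=B^{-2}S_m(0)-\kappa_m\tau_{*,m}$ for $m\ge1$. The term $-B\psi$ of the
data contributes $B^2\kappa_m\psi_m$ to $S_m(0)$, and
\[
\kappa_m(\psi_m-\tau_{*,m})=m^4\kappa_m\,w_{*,m}.
\]
The perturbations allowed in $\mathcal O$ contribute $O(B)$ to $\|w_0\|_{H^2}$.
By \eqref{rates}, $\|w_0-w_*\|_{H^2}=o(1)$. So the initial condition of Lemma
\ref{stab} holds, as does \eqref{tube} for $j=0$. Also $S_0(0)=o(1)$. Now
$(\mathrm H_0)$ follows from \eqref{modes}, \eqref{flip} and \eqref{fast}.

{\em The waiting time.} Suppose the construction is complete up to $j$. By
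\eqref{tube}, $\|W_j(s)\|_\infty\le C_3$ for all $s\ge0$, with $C_3$ independent
of $j$. Define $s_-<s_+$ by
\[
e^{-\lambda_0s_-}=2(C_3+m_*)\,kB^2,\qquad e^{-\lambda_0s_+}=\tfrac18m_*\,kB^2 .
\]
Since $kB^2=b^2k^5$, we have $\lambda_0s_\pm\sim2|\log b|$. By \eqref{seq} and
\eqref{rates},
\begin{equation}\label{spm}
Bs_\pm\to\sigma,\qquad\tilde\beta s_\pm\to0 .
\end{equation}
So for every $s\in[s_-,s_+]$, the numbers $\theta_{j,m}=e^{-\lambda_ms}$ and
$\kappa_m$ satisfy \eqref{coef}. Lemma \ref{stab} gives
\begin{equation}\label{near}
\|W_j(s)-w_*\|_X\le\ep\qquad(s_-\le s\le s_+).
\end{equation}
For $B^{-1/4}\le s\le s_-$, the expression \eqref{wait} is at most
$-m_*B^2+O(B^5)$, which is below $\alpha_{j+1}-d$. At $s=s_+$ its maximum is at
least $(\frac34m_*-\ep)B^2-O(B^5)$, which is above $\alpha_{j+1}$. Hence its
maximum first equals $\alpha_{j+1}-d$ at some $s\in(s_-,s_+)$. Until then the
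switching law forces $\chi^{(j+1)}=0$, so \eqref{wait} is the true solution. Put
\[
t_{j+1}=t_j+s,\qquad w_{j+1}=W_j(s).
\]

{\em The next switch.} By \eqref{wait} and \eqref{near}, Lemma \ref{front} applies
to $u^{(j+1)}$ from time $t_{j+1}$, with $w=w_{j+1}$. Thus $\chi^{(j+1)}=1$ on
$[t_{j+1}+\Theta B,\,t_{j+1}+B^{-1/4}]$, and
\[
\Bigl\|\frac1B\int_0^{\Theta B}(1-\chi^{(j+1)})(\cdot,t_{j+1}+s)\,ds
-\cT[w_{j+1}]\Bigr\|_\infty\le C_2\ep^2 .
\]
Define $\tau_{j+1}$ by its coefficients
\[
\tau_{j+1,m}=\frac1B\int_0^{\Theta B}e^{\lambda_ms}\,
(1-\chi^{(j+1)})_m(t_{j+1}+s)\,ds\qquad(m\ge0).
\]
The factors $e^{\lambda_ms}$ are $1+o(1)$, uniformly in $m$. So \eqref{tube} holds
for $j+1$, provided $\ep$ was chosen small enough.

For $m\ge1$ we have $\chi_m=-(1-\chi)_m$. Therefore, for $s\ge\Theta B$ and as long
as $\chi^{(j+1)}=1$, \eqref{modes} gives
\[
S_m^{(j+1)}(t_{j+1}+s)=B^2e^{-\lambda_ms}\,(w_{j+1,m}+\kappa_m\tau_{j+1,m}).
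\]
The mean $S_0^{(j+1)}$ is $O(B^2)$ at time $t_{j+1}$, and it changes by
$O(B^2/k^2)$ during the next $\Theta B$ units of time. Now \eqref{flip} and
\eqref{fast} give $(\mathrm H_{j+1})$. The error bounds just obtained do not
depend on $j$, so the induction continues indefinitely.

{\em Conclusion.} At $s=B^{-1/4}$ we have $\lambda_0s\to0$, and \eqref{wait} gives
$ku^{(j+1)}=-1+o(1)$. In the original units this says
$u(\cdot,T_j)=(-1)^j+o(1)$, where $T_j=k(t_j+B^{-1/4})$. By \eqref{seq} and
\eqref{spm},
\[
T_{j+1}-T_j\sim\frac{k\sigma}B\sim\frac{2|\log b|}b
\]
uniformly in $j$. This proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Apply Theorem \ref{T2} with $\ell_1=\ell_*=\ell_0/2$ and $\omega=\frac14$. Put
$b_1=b_0$ and $c_1=c_0\ell_*^{10}$. Given $L$, choose an integer $N\ge1$ with
$\ell_*\le(L/N)|\log b|^{1/2}\le2\ell_*$. By Section 2, the problem $\cP_{L/N}$ has
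a solution with $\chi=\varphi(u)$ and with the datum of Theorem \ref{T2}(i). Its
even, $2L/N$-periodic extension solves both $\cP_L$ and the problem on the line.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
By \eqref{par}, $(1-\beta)^2>4b$. So while $u<a-\delta$, the voltage coincides with
a combination $U$ of two decaying real exponentials. A nonzero such $U$ has at
most one critical point.

Suppose that $u=a-\delta$ at times $t'<t''$ and $u<a-\delta$ between them. Then $U$
has a minimum in $(t',t'')$. Since $U(t'')>0=U(+\infty)$, it also has a later
maximum, which is impossible. Hence $\{t:u\ge a-\delta\}$ is an interval or is
empty.

If this interval were unbounded, then eventually $u\ge a/2$ and
$v'\ge\frac12ab-\beta v$. This gives $\liminf v\ge1$. Then $u'=-u-v+\chi\le-a/4$
for almost all large $t$, a contradiction. So $\chi=0$ from some time on, and
$(u,v)\to(0,0)$.
\end{proof}

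The results have three limitations. The thresholds allowed are far below
physiological values, and nothing is claimed for the cubic kinetics. The open set
of data is obtained only for the short fibres of Theorem \ref{T2}; on longer
fibres only existence is proved. Finally, the interval between spikes stays close
to $4b^{-1}|\log b|$ for all time, but convergence to an exactly periodic solution
is not proved.

\end{document}
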